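\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Pb}{\overline{P}}
\begin{document}

\title{Fixed transmission times in the error-free age-power tradeoff: a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that sends short status packets can trade age of information against transmit power by adapting its block-length. Sudarsanan, Vineeth and Murthy state three optimality properties of fixed transmission time (FTT) policies. Their setting, and ours, is an error-free link with packet generation rate $\lambda$, finitely many block-lengths, and a convex non-increasing energy per packet. We give a short proof of their order-optimality result from one identity that compares an arbitrary policy with an FTT policy. For every $\lambda$, time-shared FTT policies and state-independent randomized policies turn $\delta$ units of power above the minimum into an age reduction of order $\delta$. At $\delta$ units below the maximum power, their age increase has the optimal order $\delta$. The other two properties are false as stated, and we prove corrected versions. First, the matching $\mathcal{O}(\delta)$ bound at low power holds for all policies only if $\lambda=1$. For $\lambda<1$ the optimal reduction has order $\delta\log(1/\delta)$, and we find its leading constant. Second, FTT policies are not exactly optimal for $\lambda=1$. Time-shared schedules of period at most two are optimal, and time-shared FTT policies attain the optimal age up to a factor below $3/2$ plus one slot.
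\end{abstract}

\section{Introduction}
Battery-powered devices in monitoring and control networks must keep a remote receiver up to date with little energy. A short codeword delivers an update quickly but needs a high transmit power. A long codeword saves power but raises the age of information (AoI) \cite{kaul}. The simplest design uses one codeword length for all packets, and it is useful to know how much this design loses.

Sudarsanan, Vineeth and Murthy \cite{svm} study this question for a point-to-point link with packet generation rate $\lambda$. Their main result consists of three claims about fixed transmission time (FTT) policies in the error-free system. Here $P_{min}$ denotes the least possible average power.
\begin{itemize}
\item[(C1)] If $\lambda=1$, FTT policies attain the optimal tradeoff \cite[Prop.~5]{svm}.
\item[(C2)] A stationary policy with average power at most $P_{min}+\delta$ improves on the average age at $P_{min}$ by only $\mathcal{O}(\delta)$ \cite[Prop.~6]{svm}.
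\item[(C3)] Time-shared FTT policies are \emph{order-optimal}, which is defined to mean that they improve it by $\Omega(\delta)$ \cite[Prop.~7]{svm}. The same holds for state-independent randomized policies, and there is a counterpart near the maximum power \cite[Remarks~3 and~4]{svm}.
\end{itemize}
We prove (C3) in full by a short argument. We do not prove (C1), or (C2) for $\lambda<1$, because both are false. We give counterexamples and prove the statements that replace them.

\noindent\textbf{Prior work:}
The closest work is \cite{svm}, from which we take the model, the time-sharing construction and the threshold policies. Its proof of (C2) applies the Markov renewal reward theorem to a stationary law that is assumed to exist. It then bounds the joint probabilities of consecutive durations and estimates five sums separately. Its proof of (C3) uses a separately derived formula for FTT policies, and the two extensions in (C3) are only stated or outlined. We know of no later proof or correction.

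Summing the age over delivery cycles is standard \cite{kaul}. Our identity is a performance difference formula of the kind developed by Cao \cite{cao} for semi-Markov decision problems, although we derive it directly. Arafa and Ulukus \cite{arafa} minimize age over a finite horizon when energy is a convex decreasing function of service time. Zhou et al. \cite{zhou} adapt processor speed under an average power constraint. Wegener and Jorswieck \cite{wegener} show that periodic schedules can beat a constant block-length. In their model the error probability depends on the length and there is no power constraint, whereas in ours the gain comes from the power constraint. Logarithmic factors near the minimum-cost end of a tradeoff also appear in the queueing bounds of Vineeth and Mukherji \cite{vm}.

\noindent\textbf{Contributions:}
All results concern the error-free model of Section~\ref{sec:model}.
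\begin{enumerate}
\item We prove (C3), with explicit constants, in both power regimes. The same inequalities give (C2) for all policies when $\lambda=1$, and for open-loop policies when $\lambda<1$ (Proposition~\ref{prop:order}). The proof uses no stationary distribution, no renewal theorem and no result of \cite{svm}.
\item For $\lambda<1$ we determine the optimal low-power improvement up to $\mathcal{O}(\delta)$. It has order $\delta\log(1/\delta)$, which refutes (C2) (Proposition~\ref{prop:log}).
\item For $\lambda=1$ we identify an optimal family and bound the loss of time-shared FTT policies (Proposition~\ref{prop:one}). We also refute (C1) (Proposition~\ref{prop:counter}).
\end{enumerate}

\noindent\textbf{Notation:}
The symbols $\mathcal{O}$, $\Omega$ and $\Theta$ refer to $\delta\downarrow0$ with the model fixed, and $o(1)$ refers to a time horizon $n\to\infty$. We write $x^+=\max(x,0)$.

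\section{System Model and Problem Statement}\label{sec:model}
Slotted time is divided into cycles $m=0,1,\dots$. Cycle $m$ starts in slot $S_m$, with $S_0=0$. It consists of $G_m$ idle slots followed by the transmission of a fresh packet for $\tau_m$ slots, so $S_{m+1}=S_m+G_m+\tau_m$. The durations lie in $\mathcal{A}=\{\ell,\ell+1,\dots,u\}$, where $1\le\ell<u$. (These limits are $\tau_{min}$ and $\tau_{max}$ in \cite{svm}.)

The $G_m$ are independent copies of a geometric variable $G$ with $\mathbb{P}(G\ge k)=r^k$ for $k\ge1$, where $r=1-\lambda$ and $0<\lambda\le1$. Put $g=\E G=r/\lambda$. Then
\[
\E[G(G-1)/2]=g^2,\qquad \E(G-k)^+=gr^k .
\]
Every packet is received. Hence the age $A[t]$ equals $\tau_{m-1}$ in slot $S_m$ and grows by one per slot during the cycle. When packet $m$ is generated, the age is $A_m=\tau_{m-1}+G_m$. We take $A[0]=\tau_{-1}=u$. Any other fixed initial age would do, since the first cycle is negligible in every average below.

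\subsection{Power and energy}
A transmission of duration $\tau$ uses power $P(\tau)>0$ and energy $e(\tau)=\tau P(\tau)$. Idle slots use no power. As in \cite[Sec.~II-A]{svm}, both $P$ and $e$ are convex and non-increasing on $\mathcal{A}$.

\subsection{Policies and the tradeoff}
A policy $\pi$ chooses $\tau_m$ from $G_0,\dots,G_m$ and independent private randomness. Let $\Ab_n$ and $\Pb_n$ be the expected averages of age and power over slots $0,\dots,n-1$, and let
\[
\Ab^\pi=\limsup_{n\to\infty}\Ab_n,\qquad \Pb^\pi=\limsup_{n\to\infty}\Pb_n .
\]
We call $\Ab^\pi$ the average AoI (AAoI). A policy is \emph{stationary} if $\tau_m$ is a fixed randomized function of $A_m$. The optimal tradeoff $A^*(p)$ is the infimum of $\Ab^\pi$ over stationary policies with $\Pb^\pi\le p$. Our lower bounds on $A^*$ hold for non-stationary policies too.

The FTT policy $\pi_s$ always uses duration $s$. A \emph{state-independent randomized} policy draws the $\tau_m$ independently from one distribution. To \emph{time-share} finitely many policies is to pick one of them at random at time $0$, which mixes their values of $\Ab_n$ and $\Pb_n$ linearly. A policy is \emph{open-loop} if the sequence $(\tau_m)$ is independent of the sequence $(G_m)$. Time-shared FTT policies and state-independent randomized policies are open-loop. If $\lambda=1$, then $G_m=0$ and every policy is open-loop.

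\section{Optimality Properties of FTT Policies}

\subsection{Comparison with an FTT policy}
Within a cycle, write $(\sigma,G,\tau)$ for $(\tau_{m-1},G_m,\tau_m)$ and put $A=\sigma+G$. For a function $X$ of these variables, define its rate per slot by
\[
\av{X}=\frac1n\,\E\sum_{m:\,S_m<n}X(\tau_{m-1},G_m,\tau_m).
\]
This is linear and monotone in $X$. At most $n$ cycles start before slot $n$, so $\av{1}\le1$. The age summed over a cycle is
\[
Q=\sum_{j=0}^{G+\tau-1}(\sigma+j)=A\tau+\frac{\tau(\tau-1)}2+\sigma G+\frac{G(G-1)}2 .
\]

\begin{proposition}\label{prop:rules}
For every policy, every $f:\mathcal{A}\to\mathbb{R}$, and every $h$ with $\E|h(G)|<\infty$,
\begin{gather}
\av{f(\sigma)}=\av{f(\tau)}+o(1),\label{eq:shift}\\
\av{f(\sigma)h(G)}=\av{f(\sigma)}\,\E h(G),\label{eq:wald}\\
\av{\tau+g}=1+o(1),\quad \Pb_n=\av{e(\tau)}+o(1),\quad \Ab_n=\av{Q}+o(1).\label{eq:cover}
\end{gather}
For an open-loop policy, \eqref{eq:wald} also holds with $f(\tau)$ in place of $f(\sigma)$.
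\end{proposition}
\begin{proof}
The difference of the two sums in \eqref{eq:shift} telescopes. Equation \eqref{eq:wald} is Wald's argument: $G_m$ is independent of $(S_m,\tau_{m-1})$, and for an open-loop policy also of $(S_m,\tau_m)$.

The cycles with $S_m<n$ cover the first $n$ slots, and only the last one can extend beyond them. Its length, energy and summed age are at most a constant times $1+\max_{m<n}G_m^2$. This has expectation at most $1+(n\E G^4)^{1/2}=o(n)$. Together with $\av{G}=\av{g}$, this gives \eqref{eq:cover}.
\end{proof}

For $s\in\mathcal{A}$ define
\[
a_s=s+g+\frac{s(s-1)}{2(s+g)},\qquad p_s=\frac{e(s)}{s+g},\qquad c_s=\frac{g(s-1)}{2(s+g)}\in\Big[0,\frac s2\Big].
\]

\begin{proposition}\label{prop:diff}
For every policy and every $s\in\mathcal{A}$,
\begin{align}
\Ab_n-a_s&=\av{(\tau-s)(A+\tau/2+c_s)}+o(1),\label{eq:age}\\
\Pb_n-p_s&=\av{e(\tau)-e(s)-p_s(\tau-s)}+o(1).\label{eq:power}
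\end{align}
In particular, $\pi_s$ has AAoI $a_s$ and average power $p_s$.
\end{proposition}
\begin{proof}
In $Q$, split $A\tau$ as $(\tau-s)A+s(\sigma+G)$. By \eqref{eq:shift}--\eqref{eq:cover},
\[
\av{s(\sigma+G)+\sigma G+G(G-1)/2}=(s+g)\av{\tau+g}+o(1)=s+g+o(1).
\]
Using $\av{\tau+g}=1+o(1)$ once more,
\[
\Ab_n-a_s=\Big\langle(\tau-s)A+\frac{\tau(\tau-1)}2-\frac{s(s-1)}{2(s+g)}(\tau+g)\Big\rangle+o(1).
\]
The last two terms in the bracket sum to $(\tau-s)(\tau/2+c_s)$. Indeed, both expressions are quadratics in $\tau$ with leading coefficient $1/2$, and they agree at $\tau=0$ and $\tau=s$. This proves \eqref{eq:age}. Equation \eqref{eq:power} follows from \eqref{eq:cover} and $p_s(\tau+g)=e(s)+p_s(\tau-s)$.
\end{proof}

\subsection{The low-power and high-power regimes}
Take $s=u$ or $s=\ell$, so that $\tau-s$ never changes sign. Put $d=|\tau-s|$ and
\[
\alpha_n=\av{d\,(A+\tau/2+c_s)},\qquad \varphi_n=\av{\,|e(\tau)-e(s)|+p_sd\,}.
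\]
Since $e$ is non-increasing, Proposition~\ref{prop:diff} says that, up to $o(1)$,
\begin{equation}\label{eq:ends}
(\Ab_n,\Pb_n)=
\begin{cases}
(a_u-\alpha_n,\ p_u+\varphi_n)&\text{for } s=u,\\
(a_\ell+\alpha_n,\ p_\ell-\varphi_n)&\text{for } s=\ell.
\end{cases}
\end{equation}
So the extreme average powers are $P_{min}=p_u$ and $P_{max}=p_\ell$.

Both $\alpha_n$ and $\varphi_n$ can be compared with $\av{d}$. We have $1\le A+\tau/2+c_s\le2u+G$ and $p_u\le p_s\le e(\ell)$. Also $|e(\tau)-e(s)|\le e(\ell)d$, because $d$ is an integer. Therefore
\begin{equation}\label{eq:sandwich}
\av{d}\le\alpha_n\le2u\av{d}+\av{dG},\qquad p_u\av{d}\le\varphi_n\le2e(\ell)\av{d}.
\end{equation}
For an open-loop policy, $\av{dG}=g\av{d}$. For any policy and any integer $k\ge1$, the inequality $dG\le kd+u(G-k)^+$ gives
\begin{equation}\label{eq:trunc}
\av{dG}\le k\av{d}+ugr^k .
\end{equation}

\begin{proposition}\label{prop:order}
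Let $0<\lambda\le1$ and $0\le\delta\le P_{max}-P_{min}$. Put $C_1=1/(2e(\ell))$ and $C_2=(2u+g)/P_{min}$.
\begin{enumerate}
\item \emph{Low power.} We have $A^*(P_{min})=a_u$. Every open-loop policy with $\Pb^\pi\le P_{min}+\delta$ satisfies $0\le a_u-\Ab^\pi\le C_2\delta$. A time-shared FTT policy and a state-independent randomized policy each achieve
\[
\Pb^\pi=P_{min}+\delta,\qquad a_u-\Ab^\pi\ge C_1\delta .
\]
\item \emph{High power.} Every policy with $\Pb^\pi\le P_{max}-\delta$ satisfies $\Ab^\pi-a_\ell\ge C_1\delta$. A time-shared FTT policy and a state-independent randomized policy each achieve
\[
\Pb^\pi=P_{max}-\delta,\qquad \Ab^\pi-a_\ell\le C_2\delta .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:sandwich}, $\alpha_n\ge C_1\varphi_n$ for every policy, and $\alpha_n\le C_2\varphi_n$ for every open-loop policy. The power constraint means $\limsup\varphi_n\le\delta$ in part 1 and $\liminf\varphi_n\ge\delta$ in part 2. Both converse bounds now follow from \eqref{eq:ends}.

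The achievability bounds follow from the same two inequalities, once each family contains a policy with $\varphi_n\to\delta$. Give $\ell$ probability $w$ and $u$ probability $1-w$. If the choice is made once, then $\Pb_n\to wp_\ell+(1-w)p_u$. If it is made afresh for each packet, then $\tau_m$ is independent of $S_m$, and \eqref{eq:cover} gives $\Pb_n\to\E e(\tau)/(\E\tau+g)$. Each limit moves continuously from $P_{min}$ to $P_{max}$ as $w$ goes from $0$ to $1$, so a suitable $w$ exists.

Finally, take $s=u$ and any policy with $\Pb^\pi\le P_{min}$. Then $\av{d}\to0$, so \eqref{eq:sandwich} and \eqref{eq:trunc} give $\limsup\alpha_n\le ugr^k$ for every $k$. Hence $\Ab^\pi=a_u$.
\end{proof}

This proves (C3). It also proves (C2) for $\lambda=1$, where every policy is open-loop. For $\lambda<1$, a policy can save its short transmissions for the ends of unusually long idle periods. This makes $\av{dG}$ much larger than $\av{d}$, and (C2) fails.

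\begin{proposition}\label{prop:log}
Let $0<\lambda<1$ and $\kappa=P_{min}+e(u-1)-e(u)$. As $\delta\downarrow0$,
\[
a_u-A^*(P_{min}+\delta)=\frac{\delta\ln(1/\delta)}{\kappa\ln(1/r)}+\mathcal{O}(\delta).
\]
The upper bound on the age reduction holds for all policies. The lower bound is achieved by a stationary randomized threshold policy that uses only the durations $u-1$ and $u$.
\end{proposition}
The proof is in Appendix~\ref{app:log}.

\begin{remark}
The proof of (C2) in \cite[App.~B]{svm} replaces the mean of $G_m\tau_m$ by a product of means. This is valid for open-loop policies. A general stationary policy, however, sees $A_m=\tau_{m-1}+G_m$ before it chooses $\tau_m$. For $\lambda<1$, the two families in (C3) therefore meet the $\Omega(\delta)$ definition of order-optimality, yet obtain only a fraction $\Theta(1/\log(1/\delta))$ of the best possible reduction at low power.
\end{remark}

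\subsection{Packet generation rate one}
Let $\lambda=1$, so that $a_s=(3s-1)/2$ and $p_s=P(s)$. For $i,j\in\mathcal{A}$, the \emph{alternating policy} $\pi_{ij}$ chooses $j$ when $A_m=i$ and chooses $i$ otherwise. It is stationary, and $\pi_{ii}=\pi_i$. Summing over one period gives its AAoI and average power:
\[
a_{ij}=\frac{i^2+4ij+j^2}{2(i+j)}-\frac12,\qquad p_{ij}=\frac{e(i)+e(j)}{i+j}.
\]

\begin{proposition}\label{prop:one}
Let $\lambda=1$, $\rho=(u-\ell)/(u+\ell)$, and $F=3/(3-\rho^2)<3/2$. For every policy $\pi$:
\begin{enumerate}
\item some time-sharing of alternating policies has power at most $\Pb^\pi$ and AAoI at most $\Ab^\pi$;
\item some time-sharing of FTT policies has power at most $\Pb^\pi$ and AAoI at most $F\Ab^\pi+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $Q=\sigma\tau+\tau(\tau-1)/2$. By \eqref{eq:shift}, we may replace any function of $\tau$ alone by the mean of its values at $\sigma$ and $\tau$. With $\mu=(\sigma+\tau)/2$, equation \eqref{eq:cover} becomes
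\[
\av{\mu}=1+o(1),\qquad \Pb_n=\av{\mu\,p_{\sigma\tau}}+o(1),\qquad \Ab_n=\av{\mu\,a_{\sigma\tau}}+o(1).
\]
Along a subsequence of horizons, the finitely many bounded numbers $\av{\mu\mathbf{1}\{\sigma=i,\tau=j\}}$ converge to limits $w_{ij}\ge0$. These sum to one and satisfy $\sum w_{ij}p_{ij}\le\Pb^\pi$ and $\sum w_{ij}a_{ij}\le\Ab^\pi$. This proves part 1.

By part 1 and linearity, it suffices to prove part 2 for $\pi=\pi_{ij}$. Put $\mu=(i+j)/2$ and $s=\lceil\mu\rceil$. Convexity and monotonicity give $e(i)+e(j)\ge2e(s)$. Since $i+j\le2s$, it follows that $p_s\le p_{ij}$. Also $|i-j|\le2\rho\mu$, so
\[
a_{ij}+\frac12=\frac{3\mu}2-\frac{(i-j)^2}{8\mu}\ge\frac{3\mu}{2F}.
\]
Hence $a_s\le3\mu/2+1/4\le F(a_{ij}+1/2)+1/4\le Fa_{ij}+1$.
\end{proof}

The next result refutes (C1) under either reading: that FTT policies trace out the optimal tradeoff with time-sharing, or merely that each FTT policy is Pareto optimal.

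\begin{proposition}\label{prop:counter}
Let $\lambda=1$.
\begin{enumerate}
\item For every power function in the model and every $\ell\le i<u$, a time-shared FTT policy with power at most $p_{i,i+1}$ has AAoI at least $a_{i,i+1}+1/(2i+1)$.
\item If $b$ and $9b$ belong to $\mathcal{A}$ and $e(b)<\frac32e(4b)$, then $\pi_{b,9b}$ has both strictly smaller AAoI and strictly smaller power than $\pi_{4b}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:counter}.

\begin{remark}
The Shannon-formula example of \cite[Sec.~II-A]{svm} has $P(\tau)=N(2^{16/\tau}-1)$, where $N$ is the noise power. The energy condition in part 2 holds for $b=16$, because $2^{1/4}>7/6$. If the durations $16$ and $144$ are allowed, alternating them gives AAoI $93.9$ at power about $0.172N$. The fixed duration $64$ gives AAoI $95.5$ at power about $0.189N$. More generally, the condition holds for all large $b$ whenever $e$ is non-increasing on all large integers and bounded away from zero.
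\end{remark}

\begin{remark}
The argument for (C1) in \cite{svm} uses convexity to replace the time-weighted law of $(A,\tau)$ by a point mass. A point mass describes an FTT policy only if its two coordinates agree. Under $\pi_{ij}$ the two means are $2ij/(i+j)$ and $(i^2+j^2)/(i+j)$, which differ unless $i=j$.
\end{remark}

\section{Conclusions and Future Work}
In the error-free system, the changes in age and power relative to an extreme FTT policy are both weighted rates of the deviation $|\tau-s|$. Comparing the weights proves order-optimality in the sense of \cite{svm} at both ends of the tradeoff. The only unbounded weight is the age at the decision epoch. For $\lambda<1$, a threshold policy exploits it to gain a logarithmic factor at low power. For $\lambda=1$, time-shared alternating policies are optimal, and time-shared FTT policies lose at most a factor $3/(3-\rho^2)$ plus one slot. We have not treated links with packet errors, where the age at a decision epoch is unbounded even for $\lambda=1$.

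\appendices
\section{Proof of Proposition~\ref{prop:log}}\label{app:log}
Take $s=u$ and $0<\delta<1$. Let $L=\ln(1/\delta)/\ln(1/r)$, so that $r^L=\delta$.

\noindent\textbf{Converse:}
Convexity gives $e(\tau)-e(u)\ge(e(u-1)-e(u))\,d$, so $\varphi_n\ge\kappa\av{d}$. Any policy with $\Pb^\pi\le P_{min}+\delta$ therefore has $\limsup\av{d}\le\delta/\kappa$. Applying \eqref{eq:ends}--\eqref{eq:trunc} with $k=\lceil L\rceil$ gives
\[
a_u-\Ab^\pi\le(2u+L+1)\frac\delta\kappa+ug\delta=\frac{L\delta}\kappa+\mathcal{O}(\delta).
\]

\noindent\textbf{Achievability:}
Fix an integer $k\ge0$ and $\theta\in(0,1]$, and put $z=\theta r^k$. Consider the stationary policy that chooses $u-1$ with probability $\theta$ when $A_m\ge u+k$, and chooses $u$ otherwise. Then $d\in\{0,1\}$, and
\begin{equation}\label{eq:thr}
\varphi_n=\kappa\av{d},\qquad \alpha_n\ge k\av{d}.
\end{equation}
Given the history at the start of a cycle, $d=1$ with probability $\theta r^{k+u-\sigma}$. This equals $z(1-\lambda(u-\sigma))$, since $u-\sigma\in\{0,1\}$. Hence \eqref{eq:shift} and \eqref{eq:cover} give
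\[
\av{d}=z\big(\av{1}-\lambda\av{d}\big)+o(1),\qquad (u+g)\av{1}-\av{d}=1+o(1).
\]
Eliminating $\av{1}$ and using $\lambda(u+g)-1=\lambda(u-1)$, we obtain
\[
\av{d}\longrightarrow\frac{z}{u+g+\lambda(u-1)z}.
\]
This limit equals $\delta/\kappa$ when $z=(u+g)\delta/(\kappa-\lambda(u-1)\delta)$. For small $\delta$, this $z$ lies in $(0,1]$ and is $\Theta(\delta)$. It is realized by $k=\lfloor\ln z/\ln r\rfloor=L+\mathcal{O}(1)$ and $\theta=zr^{-k}$. By \eqref{eq:ends} and \eqref{eq:thr},
\[
\Pb^\pi=P_{min}+\delta,\qquad a_u-\Ab^\pi\ge\frac{k\delta}\kappa=\frac{L\delta}\kappa+\mathcal{O}(\delta).
\]
This completes the proof. \hfill$\square$

Randomization is not needed to refute (C2). With $\theta=1$ these are deterministic threshold policies of the family in \cite[Sec.~III-B]{svm}. As $k\to\infty$, their excess powers $\delta_k$ decrease to zero, while $(a_u-\Ab^\pi)/\delta_k\ge k/\kappa\to\infty$.

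\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Extend $P$ linearly between consecutive integers. The extension is convex, and it is strictly decreasing because $e$ is positive and non-increasing. Consider a time-sharing of the policies $\pi_s$ with weights $w_s$, and let $t=\sum_s s\,w_s$. Its AAoI is $(3t-1)/2$, and by Jensen's inequality its power is at least $P(t)$.

For part 1, put $j=i+1$ and $t_0=(i^2+j^2)/(i+j)$. Linearity on $[i,j]$ gives
\[
p_{ij}=\frac{iP(i)+jP(j)}{i+j}=P(t_0).
\]
Power at most $p_{ij}$ thus forces $t\ge t_0$. The claim follows from
\[
\frac{3t_0-1}2-a_{ij}=\frac{(i-j)^2}{i+j}=\frac1{2i+1}.
\]

For part 2, we have $a_{b,9b}=5.9b-\frac12<6b-\frac12=a_{4b}$. Since $e(9b)\le e(4b)$,
\[
p_{b,9b}\le\frac{e(b)+e(4b)}{10b}<\frac{e(4b)}{4b}=p_{4b}.
\]
This completes the proof. \hfill$\square$

\begin{thebibliography}{9}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
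\bibitem{svm} Sudarsanan A. K., Vineeth B. S., and C. R. Murthy, ``Tradeoff of age-of-information and power under reliability constraint for short-packet communication with block-length adaptation,'' arXiv:2312.01364, 2023.
\bibitem{cao} X.-R. Cao, ``Semi-Markov decision problems and performance sensitivity analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~5, 2003.
\bibitem{arafa} A. Arafa and S. Ulukus, ``Age minimization in energy harvesting communications: Energy-controlled delays,'' arXiv:1712.03945, 2017.
\bibitem{zhou} M. Zhou, M. Zhang, H. H. Yang, and R. D. Yates, ``Timely CPU scheduling for computation-intensive status updates,'' arXiv:2505.14307, 2025.
\bibitem{wegener} M. Wegener and E. A. Jorswieck, ``Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules,'' arXiv:2608.02231, 2026.
\bibitem{vm} Vineeth B. S. and U. Mukherji, ``On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue,'' arXiv:1311.0486, 2013.
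\end{thebibliography}
\end{document}
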